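# Condition Number versus Sample Size in Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable causal effect usually has many equivalent expressions in terms of the observational distribution. Gordon, Kumar, Schulman and Srivastava showed that these can have very different condition numbers. They asked how to choose a best one when statistical accuracy also matters.

We determine the trade-off between the two criteria, up to constant factors, for every identifiable effect under three assumptions: bounded confounded components, bounded in-degree, and conditional probabilities bounded away from zero. For the probability of a specified value of $m$ outcome variables, the best condition number among expressions whose variance is at most $\lambda$ times the minimum is $\Theta(1+\sqrt{m/\log(e\lambda)})$. The same law governs arbitrary estimators. Given $N$ samples from a distribution with relative error $\epsilon\le 1/2$, the minimax error in the logarithm of the effect is $\Theta(\epsilon+\epsilon\sqrt{m/\log(N\epsilon^2)})$, once $N\epsilon^2$ exceeds a fixed polynomial in the number of vertices and $\log(1/\epsilon)$.

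We then give two effects, each with an expression of condition number at most 2, for which the conflict is much worse. In the first, which has a large confounded component, every nearly efficient expression is exponentially ill-conditioned. In the second, which has four vertices but allows rare events, the cost of efficiency is unbounded.

## 1 INTRODUCTION

When an experiment cannot be run, a causal effect must be inferred from observations together with assumptions about the system. In the framework of Pearl [1995], the assumptions take the form of a graph with observed and latent vertices. The **ID** algorithm decides whether they determine the effect, and if so returns an expression for it in terms of the observational distribution [Tian, 2002, Shpitser and Pearl, 2006, Huang and Valtorta, 2008].

Two kinds of error enter when this expression is evaluated. One is sampling noise, whose effect is measured by the variance of the expression. The other is systematic distortion, which more data does not remove. For example, a weak edge may be missing from the graph, or some units may be slightly more likely than others to enter the sample. Such distortions change each probability by a small relative amount, and their effect is measured by the *condition number*.

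Schulman and Srivastava [2016] introduced the condition number to causal identification and showed that it can be very large. Gordon et al. [2021] bounded it by $n\exp(O(c\log c))$ on graphs with $n$ observed vertices and C-components of size at most $c$. They also found an effect on $m$ outcome variables with two equivalent expressions, whose condition numbers at the uniform distribution are $\Theta(\sqrt m)$ and at most $2$. Their paper closes by asking for a notion of the best expression, noting that statistical estimation must be considered as well.

Their example shows the difficulty. The less stable expression has variance $2m$, while the more stable one has variance $4^m-2^m$. This leaves open whether a third expression, or an estimator of some other kind, could have both advantages.

**Our Contribution** We show that in general none can, and we quantify the conflict. Our first results cover every identifiable effect when C-components and in-degrees are bounded and conditional probabilities are bounded away from zero. Theorem 3 determines the whole trade-off between condition number and variance, up to constants, at each such distribution. Theorems 5 and 6 give its counterpart for finite samples, finite distortions and arbitrary estimators. The square root in the example above turns out to be a general law: with polynomially many samples, it can be improved by only the square root of a logarithm.

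Theorem 7 shows that with one large C-component the conflict can be exponential, and finds the exact exponents in an example. Theorem 8 shows that without a lower bound on the probabilities it can be unbounded on a fixed graph.

**Related Work** Variance has been used to compare identifying formulas by Rotnitzky and Smucler [2020] and Guo et al. [2023]. Nabi et al. [2026] and Wei [2026] study efficiency under the equality constraints of latent variable models. Bhattacharyya et al. [2020] learn interventional distributions from undistorted samples under assumptions similar to ours. Bellot [2026] studies instability under perturbations in total variation distance.

Balancing worst-case bias against variance is a classical idea [Donoho, 1994, Armstrong and Kolesár, 2021], and bounded unknown selection probabilities were studied by Aronow and Lee [2013]. The closest precedent for our rates is the work of Ma et al. [2024]. They find errors of order $1/\sqrt{\log N}$ for a Gaussian mean under a model of missing data that bounds a density ratio.

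Our proofs also borrow several ideas. The norm in eq. (3) is the one that Montgomery-Smith [1990] used to describe tails of Rademacher sums. Our finite-sample lower bound uses the martingale argument behind advanced composition in differential privacy [Dwork et al., 2010]. Our reweightings are adaptations of Riesz products, and the passage from tests to an estimator follows Le Cam [1973] and Birgé [1983].

**Notation and Terminology for Graphical Models** A causal graph $G$ is a DAG with a set $V$ of $n$ observed vertices and some parentless latent vertices. All variables are finite-valued. Each observed variable has at least two values, and the latent cardinalities are unrestricted. We write $\mathcal M(G)$ for the set of strictly positive observed distributions generated by models on $G$.

The *C-components* of $A\subseteq V$ are the connected components obtained by joining vertices of $A$ that share a latent parent. We write $\mathrm{Pa}(A)$ for the observed parents of $A$. We fix a topological order, and write $A_{\le v}$ and $A_{<v}$ for initial segments of $A$. For an assignment $\omega$ to $V$, let
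$$Q[A](\omega):=\sum_{\mathbf u}P(\mathbf u)\prod_{v\in A}P(\omega_v\mid \omega_{\mathrm{Pa}(v)},\mathbf u),$$
where $\mathbf u$ ranges over the latent assignments.

Throughout, $X$ and $Y\neq\varnothing$ are disjoint subsets of $V$ on which the **ID** algorithm succeeds. An *effect* is a quantity $\psi(P)=P(Y\in\mathcal E\mid\mathbf{do}(X=\mathbf x))$, where $\mathcal E$ is a nonempty set of values. It is a *point effect* if $\mathcal E=\{\mathbf y\}$. An ***ID** expression* for $\psi$ is any real rational function of the observed probabilities that is defined at every strictly positive distribution and equals $\psi$ on $\mathcal M(G)$. Logarithms are natural.

### 1.1 DESCRIPTION OF RESULTS

Let $B_\epsilon(P)$ be the set of distributions $\tilde P$ with $|\tilde P(\omega)-P(\omega)|\le\epsilon P(\omega)$ for all $\omega$. The condition number $\kappa(f,P)$ is the largest ratio of relative output error to relative input error over $B_\epsilon(P)$, in the limit $\epsilon\downarrow0$.

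The *influence function* of $f$ at $P$ is the unique function $\phi_f$ of mean zero such that
$$\frac{d}{ds}\log f\big(P\cdot(1+s\delta)\big)\Big|_{s=0}=\mathbb E_P[\phi_f\,\delta]\quad\text{whenever }\mathbb E_P[\delta]=0. \tag{1}$$
We call $\delta$ the *score* of any path with this tangent. Norms of functions of $\omega$ are taken with respect to $P$. Gordon et al. [2021, Corollary 10] proved that $\kappa(f,P)=\min_{M\in\mathbb R}\|\phi_f-M\|_1$. Since $|M|\le\|\phi_f-M\|_1$, this gives
$$\kappa(f,P)\le\|\phi_f\|_1\le2\kappa(f,P). \tag{2}$$

Put $\sigma(f,P):=\|\phi_f\|_2$. By the delta method, evaluating $f$ on the empirical distribution of $N$ samples gives a relative error with asymptotic variance $\sigma(f,P)^2/N$.

**Definition 1 (Trade-off curve).** For $P\in\mathcal M(G)$, let $\kappa^*$ and $\sigma^*$ be the minima of $\kappa(f,P)$ and $\sigma(f,P)$ over all **ID** expressions $f$. For $\lambda\ge1$, let
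$$\kappa_\lambda:=\min\{\kappa(f,P):\ \sigma(f,P)^2\le\lambda\,(\sigma^*)^2\}.$$

Thus $\kappa_\lambda$ is the best stability available if we accept a factor $\lambda$ in sample size. The minima exist: affine combinations of **ID** expressions are **ID** expressions, so their influence functions at $P$ form a finite-dimensional affine space. We denote this space by $\Phi$.

**Definition 2 (Regular instances).** Fix $c$, $d$ and $\alpha>0$. Let $\mathcal M_\alpha(G)$ consist of those $P\in\mathcal M(G)$ in which every value of every vertex has probability at least $\alpha$ given any values of the earlier vertices. We call $G$ *regular* if its C-components have at most $c$ vertices and each vertex has at most $d$ observed parents. A *regular instance* is a regular $G$ together with some $P\in\mathcal M_\alpha(G)$.

The condition on $P$ holds, for example, when all entries of the mechanisms are at least $\alpha$. Below, $C$ denotes a sufficiently large constant that depends only on $c,d,\alpha$ and may change between occurrences. We write $a\asymp b$ for $b/C\le a\le Cb$.

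**Theorem 3.** *For every effect on a regular instance and every $\lambda\ge1$,*
$$\kappa_\lambda\asymp\kappa^*+\frac{\sigma^*}{\sqrt{\log(e\lambda)}}.$$
*For every point effect on a regular instance, $\sigma^*\asymp\sqrt{|Y|}$ and*
$$\kappa_\lambda\asymp1+\sqrt{\frac{|Y|}{\log(e\lambda)}}.$$

**Remark 4.** Taking $\lambda=1$ shows that the bound $\kappa\le\sigma$ of Gordon et al. [2021, Corollary 11] is tight up to constants for every minimum-variance expression on a regular instance. For a point effect, lowering the condition number to $K\ge C$ costs a factor $\exp(\Theta(|Y|/K^2))$ in variance, up to a constant multiple. The optimal expression in Theorem 3 may depend on $P$.

Theorem 3 is proved in Section 2. It concerns infinitesimal errors. We next consider arbitrary estimators that receive $N$ independent samples from an unknown $\tilde P\in B_\epsilon(P)$, with $P$ also unknown. This covers any selection mechanism whose inclusion probabilities differ by a factor of at most $1+\epsilon$.

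Let $\Delta_v(P,P')$ be the largest absolute difference between the conditional probabilities of $v$ given the earlier vertices under $P$ and $P'$. For $L\ge1$, define the metric
$$\mathrm{dist}_L(P,P'):=\max\Big\{\sum_v h_v\Delta_v(P,P'):\ h\in[0,1]^V,\ \|h\|_2\le\sqrt L\Big\}. \tag{3}$$
The next theorem says that this metric describes, up to constants, which models the data can tell apart.

**Theorem 5.** *Let $G$ be regular, let $0<\epsilon\le1/2$, and suppose $L:=\log(N\epsilon^2)\ge1$.*

1. *If $N\epsilon^2\ge C(n\log(2n/\epsilon))^2$, there is an estimator $\hat P\in\mathcal M_\alpha(G)$ such that, for every $P\in\mathcal M_\alpha(G)$ and $\tilde P\in B_\epsilon(P)$, we have $\mathrm{dist}_L(\hat P,P)\le C\epsilon$ with probability at least $0.9$.*
2. *If $P,P'\in\mathcal M_\alpha(G)$ and $\mathrm{dist}_L(P,P')\le\epsilon/C$, there is $\tilde P\in B_\epsilon(P)$ such that the laws of $N$ samples from $\tilde P$ and from $P'$ have total variation distance at most $0.1$.*

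Let $\mathrm{Err}(N,\epsilon)$ be the infimum of those $r$ for which some estimator achieves $|\log(\hat\psi/\psi(P))|\le r$ with probability at least $0.9$, for all $P\in\mathcal M_\alpha(G)$ and $\tilde P\in B_\epsilon(P)$. So that this class is not degenerate, we assume that each observed variable has at most $1/(2\alpha)$ values.

**Theorem 6.** *Under the hypotheses of Theorem 5, including the sample size in its first part, every point effect satisfies*
$$\mathrm{Err}(N,\epsilon)\asymp\epsilon\left(1+\sqrt{\frac{|Y|}{\log(N\epsilon^2)}}\right).$$
*The lower bound holds on every graph, regular or not, whenever $N\epsilon^2\ge e$, with a constant that depends only on $\alpha$.*

Both theorems are proved in Section 3. The lower bound applies in particular to the example of Gordon et al. That effect has an expression of condition number at most 2, yet no estimator achieves error $O(\epsilon)$ unless $N\epsilon^2$ is exponential in $|Y|$.

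**Beyond Regular Instances** For point effects on regular instances, insisting on minimum variance costs a factor $\Theta(\sqrt{|Y|})$ in condition number. The cost can be much larger elsewhere.

Let $G_n$, for $n\ge2$, have binary vertices $X,Y_1,\dots,Y_n$ and edges $X\to Y_i$. Each pair $Y_i,Y_{i+1}$ also has its own latent parent. Let $P$ make all observed vertices independent, with $P(X=0)=1/2$ and $P(Y_i=0)=1/3$. The effect $P(Y=\mathbf 0\mid\mathbf{do}(X=0))$ equals $P(Y=\mathbf 0\mid X=0)$, a ratio of two marginals, so $\kappa^*\le2$. Define
$$\Sigma(n,j):=\frac{2^j3^n}{\binom nj}=\frac{2^n}{\Pr[\mathrm{Bin}(n,1/3)=j]}.$$

**Theorem 7.** *For this effect and every integer $0\le j\le n/3$, the following hold.*

1. *Every **ID** expression with $\kappa(f,P)\le2^{j-1}$ has $\sigma(f,P)^2\ge\Sigma(n,j)/(2n)$.*
2. *Some **ID** expression has $\kappa(f,P)\le2n^22^j$ and $\sigma(f,P)^2\le8n^5\Sigma(n,j)$.*
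3. *Consider estimating the effect to within 10%, with probability $0.9$, over $\mathcal M(G_n)\cap B_{1/2}(P)$. Without distortion, $O(2^n)$ samples suffice. With distortion $\epsilon=2^{-j-1}$, every estimator needs at least $\Sigma(n,j)/(25n)$ samples.*

For $j\le\beta n$ with $\beta<1/3$ fixed, $\Sigma(n,j)$ is exponentially larger than $2^n$. For $j=\lfloor n/3\rfloor$ it is at most $(n+1)2^n$. Hence $\kappa_\lambda\ge2^{n/3-o(n)}$ whenever $\lambda=2^{o(n)}$. Moreover, an exponentially small distortion raises the sample complexity of this well-conditioned effect by an exponential factor.

**Theorem 8.** *Consider the binary graph with edges $X_1\to Y_1$ and $X_2\to Y_2$ and a latent parent common to $Y_1,Y_2$. Take the effect $P(Y_1=1,Y_2=0\mid\mathbf{do}(X_1=X_2=1))$. For every $K\ge1$, there is a strictly positive $P$ in the model at which $\kappa^*\le2$ but $\kappa_K>K$.*

These two theorems are proved in Section 4.

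## 2 EQUIVALENT EXPRESSIONS ON REGULAR INSTANCES

For a vertex $v$ in a C-component $D$ of $G$, let $\pi(v)$ be the set of vertices of $D\cup\mathrm{Pa}(D)$ that precede $v$. In a regular graph, $|\pi(v)|+1\le k:=c(d+1)$. The *table* of a distribution at $v$ is its conditional distribution of $v$ given $\pi(v)$. We write its entries as $P(a\mid p)$. We use two known results.

**Fact 9** (Tian and Pearl [2002], Tian [2002], Huang and Valtorta [2008]). *Let $P\in\mathcal M(G)$.*

1. *For $v$ in a C-component $D$, we have $P(v\mid V_{<v})=P(v\mid\pi(v))=Q[D_{\le v}]/Q[D_{<v}]$.*
2. *Let $W$ be the set of ancestors of $Y$, including $Y$, in the subgraph on $V\setminus X$. Then $P(Y\mid\mathbf{do}(X))$ is a marginal of $\prod_SQ[S]$, where $S$ ranges over the C-components of $W$. In the identifiable case, each $Q[S]$ is obtained from $Q[D]$, for the C-component $D\supseteq S$ of $G$, by a sequence of marginalizations, products and quotients that depends only on $S$ and the subgraph on $D$.*

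We also need two elementary estimates. First, if the conditional probabilities of each variable given its predecessors are at least $\alpha$, then every assignment to $j$ variables has probability at least $\alpha^j$. So on a regular instance, every function $g$ of at most $k$ variables satisfies
$$\|g\|_1\le\|g\|_2\le\|g\|_\infty\le\alpha^{-k}\|g\|_1. \tag{4}$$

Second, let $M$ be a sum of martingale differences bounded in absolute value by numbers $b_v$, with $\sum_v b_v^2\le s^2$. The Azuma–Hoeffding inequality and integration of its tail bound give, for $\tau\ge0$,
$$\mathbb E\,e^{tM}\le e^{t^2s^2/2},\qquad \mathbb E\,(|M|-\tau)_+^2\le4s^2e^{-\tau^2/(2s^2)}. \tag{5}$$

Now fix a regular instance. Let $T_v$ be the space of functions of $(v,\pi(v))$ with mean zero given $\pi(v)$. By Fact 9, its elements are martingale differences, so the spaces $T_v$ are mutually orthogonal. The orthogonal projection of a function $g$ onto $T_v$ is
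$$g_v:=\mathbb E[g\mid v,\pi(v)]-\mathbb E[g\mid\pi(v)].$$
Along a path with score $\delta$, the logarithm of the table at $v$ has derivative $\delta_v$. Put $T:=\bigoplus_vT_v$.

**Lemma 10.** *Let $\phi\in\Phi$.*

1. *If $\phi'$ has mean zero and $\phi'_v=\phi_v$ for every $v$, then $\phi'\in\Phi$.*
2. *If $\phi'\in\Phi$ and $D$ is a C-component, then $\phi+\sum_{v\in D}(\phi'_v-\phi_v)\in\Phi$.*

*Proof.* Let $\phi=\phi_f$. For the first part, let $\Pi\tilde P$ be the product of the tables of $\tilde P$, and put $\eta=\phi'-\phi$. The map $\Pi$ fixes every point of $\mathcal M(G)$, so
$$\tilde P\mapsto f(\tilde P)+f(P)\sum_\omega\eta(\omega)\big(\tilde P-\Pi\tilde P\big)(\omega)$$
is an **ID** expression. The added term contributes $\mathbb E[\eta(\delta-\sum_v\delta_v)]$ to eq. (1). This equals $\mathbb E[\eta\delta]$, because $\eta\perp T$.

For the second part, let $\phi'=\phi_{f'}$. Let $\Pi_D\tilde P$ have the tables of $\tilde P$ on $D$ and those of $P$ elsewhere. Different C-components share no latent variables, so their mechanisms can be chosen separately. By Fact 9, $\Pi_D$ therefore maps $\mathcal M(G)$ into itself. Hence $f+(f'-f)\circ\Pi_D$ is an **ID** expression. The added term contributes
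$$\mathbb E\Big[(\phi'-\phi)\sum_{v\in D}\delta_v\Big]=\mathbb E\Big[\sum_{v\in D}(\phi'_v-\phi_v)\,\delta\Big].\qquad\square$$

Let $\phi^*$ be the element of $\Phi$ of least $L^2$ norm, and put $b_v:=\|\phi_v^*\|_\infty$. The first part of the lemma shows that $\phi^*\in T$. The second shows that
$$\sum_{v\in D}\|\phi^*_v\|_2^2\le\sum_{v\in D}\|\phi_v\|_2^2\quad\text{for every C-component }D\text{ and every }\phi\in\Phi. \tag{6}$$
By eq. (4), $\|\phi_v\|_2\le2\alpha^{-k}\|\phi\|_1$. Applying eq. (6) to an expression of least condition number, and using eqs. (2) and (4), we obtain
$$\max_vb_v\le C\kappa^*,\qquad\sum_vb_v^2\le s^2,\quad\text{where }s:=\alpha^{-k}\sigma^*. \tag{7}$$

The next lemma constructs the stable expressions. The function $\phi^*$ is the score of an infinitesimal change in the tables. We replace it with a difference quotient over a finite change. A longer step reduces the $L^1$ norm, at a cost in the $L^2$ norm. Put $\beta:=(\alpha/3)^k$.

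**Lemma 11.** *If $t>0$ and $t\max_vb_v\le\beta/2$, there is $\phi\in\Phi$ with*
$$\|\phi\|_1\le\frac2t,\qquad\|\phi\|_2^2\le\frac{s^2}{\beta^2}\,e^{t^2s^2/\beta^2}.$$

*Proof.* Define a distribution $R$ by choosing its tables in topological order:
$$R(a\mid p):=P(a\mid p)\left(1+t\,\frac{P(p)}{R(p)}\,\phi_v^*(a,p)\right).$$
The marginal $R(p)$ is determined by the earlier tables. If their entries are at least $\alpha/2$, then $R(p)\ge\beta$, and the new entries are again at least $\alpha/2$. Each row sums to one because $\phi_v^*\in T_v$. So $R$ is well defined.

Let $\phi:=(R/P-1)/t$. It has mean zero, and $\|\phi\|_1\le2/t$. For $g\in T_v$,
$$\mathbb E_P[\phi g]=\frac1t\sum_pR(p)\sum_aR(a\mid p)\,g(a,p)=\mathbb E_P[\phi_v^*g].$$
Thus $\phi_v=\phi_v^*$ for every $v$, and $\phi\in\Phi$ by Lemma 10.

Finally, $\sum_aR(a\mid p)^2/P(a\mid p)\le1+t^2b_v^2/\beta^2$ for every $p$. Summing out the vertices in reverse order gives $\mathbb E_P[(R/P)^2]\le e^{t^2s^2/\beta^2}$. The bound on $\|\phi\|_2$ follows from $e^x-1\le xe^x$. □

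*Proof of Theorem 3, first statement.* If $\sigma^*=0$, both sides vanish, so assume $\sigma^*>0$.

For the upper bound, let $\lambda_0:=(\alpha^k\beta)^{-4}$. When $\lambda\le\lambda_0$, use $\phi^*$, whose condition number is at most $\sigma^*$. When $\lambda>\lambda_0$, apply Lemma 11 with
$$t=\min\left\{\frac{\beta}{2\max_vb_v},\ \frac\beta s\sqrt{\frac{\log\lambda}{2}}\right\}.$$
The variance is at most $\sqrt{\lambda_0\lambda}\,(\sigma^*)^2\le\lambda(\sigma^*)^2$. By eq. (7), the condition number is at most $2/t\le C\kappa^*+C\sigma^*/\sqrt{\log(e\lambda)}$.

For the lower bound, clearly $\kappa_\lambda\ge\kappa^*$. Let $\phi\in\Phi$ satisfy $\|\phi\|_2\le\sqrt\lambda\,\sigma^*$. Since $\phi^*$ has least norm in an affine space, $\mathbb E[\phi\phi^*]=(\sigma^*)^2$. We split $|\phi^*|$ at a level $\tau$ and apply the Cauchy–Schwarz inequality and eq. (5):
$$(\sigma^*)^2\le\tau\|\phi\|_1+\sqrt\lambda\,\sigma^*\cdot2s\,e^{-\tau^2/(4s^2)}.$$
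With $\tau=2s\sqrt{\log(4\alpha^{-k}\sqrt\lambda)}$, the last term equals $(\sigma^*)^2/2$. Hence $\|\phi\|_1\ge\sigma^*/(C\sqrt{\log(e\lambda)})$, and eq. (2) completes the proof. □

### 2.1 POINT EFFECTS

The following two lemmas evaluate the formula for point effects. Both will be used again in Section 3.

**Lemma 12.** *A point effect on a regular graph has an **ID** expression $F$ that depends only on the tables and has the following property. At any tables with entries at least $\alpha$, if the entries of the table at $v$ move at speed at most $u_v$, then the derivative of $\log F$ has absolute value at most*
$$C\min\big\{\|u\|_1,\ \sqrt{|Y|}\,\|u\|_2\big\}.$$
*The tables need not come from a distribution in $\mathcal M(G)$.*

*Proof.* Use the notation of Fact 9, and let $v\in S\subseteq D$. On the model, $Q[S_{\le v}]$ is a marginal of $Q[S]$ and depends only on the values of $S_{\le v}\cup\mathrm{Pa}(S_{\le v})$. Fact 9 expresses each of its entries as a subtraction-free rational function of the tables on $D$. In this formula, set any other free variable to a fixed value. Then normalize over the values of $v$, and call the result $q_v$.

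For any positive tables, $q_v$ is a conditional distribution for $v$ given $W_{<v}$ and $X$. On the model it equals $Q[S_{\le v}]/Q[S_{<v}]$. Hence $R:=\prod_{v\in W}q_v$, evaluated at $X=\mathbf x$, is always a probability distribution, and $F:=R(Y=\mathbf y)$ is an **ID** expression.

Each variable has at most $1/\alpha$ values. So, up to renaming, only finitely many rational functions occur as entries of the $q_v$ for given $c,d,\alpha$. By compactness, on tables with entries at least $\alpha$ these functions are at least $1/C$ and have derivatives bounded by $C$.

Let $Z_v$ be the derivative of $\log q_v$, and let $Z=\sum_vZ_v$. Because $q_v$ is normalized, the $Z_v$ are martingale differences under $R$. They satisfy $|Z_v|\le C\sum_{w\in D}u_w$. The derivative of $\log F$ is $\mathbb E_R[Z\mid Y=\mathbf y]$, so it is at most $C\|u\|_1$ in absolute value.

For the other bound, Jensen's inequality and eq. (5) give, for every real $t$,
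$$\exp\big(t\,\mathbb E_R[Z\mid Y=\mathbf y]\big)\le\frac{\mathbb E_R\,e^{tZ}}{F}\le\frac{\exp(Ct^2\|u\|_2^2)}{F}.$$
Optimizing over $t$ bounds the derivative by $C\|u\|_2\sqrt{\log(1/F)}$. Finally, $F\ge C^{-|Y|}$. □

**Lemma 13.** *For a point effect on a regular instance, there is a polynomial path $P_t\in\mathcal M(G)$, $0\le t\le1/2$, with $P_0=P$ and $\psi(P_t)=(1-t)^{|Y|}\psi(P)$. At most $c|Y|$ tables change along it, and $\Delta_v(P,P_t)\le Ct$ for every $v$.*

*Proof.* Take a model that generates $P$. Alter the mechanism of each $v\in Y$ so that, with probability $t$, it returns a fixed value different from $y_v$. This multiplies its probability of returning $y_v$ by $1-t$ in every context, which gives the formula for $\psi(P_t)$. Also $P_t\ge(1-t)^{|Y|}P>0$.

Only the C-components that meet $Y$ are affected. Each $Q[D_{\le v}]$ changes by at most $ct$ and remains at least $(\alpha/2)^c$. The bound on $\Delta_v$ now follows from Fact 9. □

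*Proof of Theorem 3, second statement.* Let $\phi=\phi_F$. Since $F$ depends only on the tables, $\phi\in T$. We apply Lemma 12 along a path with score $\delta$, taking $u_v=\|\delta_v\|_\infty$, and use eq. (4).

The choice $\delta=\phi$ gives $\|\phi\|_2^2\le C\sqrt{|Y|}\,\|\phi\|_2$, so $\sigma^*\le C\sqrt{|Y|}$. The choice $\delta=\phi_v$ gives $\|\phi_v\|_2\le C$. By eq. (6), $\max_vb_v\le C$, and Lemma 11 with a constant $t$ yields $\kappa^*\le C$.

Conversely, let $\delta$ be the score at $t=0$ of the path in Lemma 13. It is a sum of at most $c|Y|$ orthogonal terms, each bounded by $C$. Thus $\|\delta\|_\infty\le C|Y|$ and $\|\delta\|_2\le C\sqrt{|Y|}$. Every $\phi\in\Phi$ satisfies $\mathbb E[\phi\delta]=-|Y|$, so $\|\phi\|_1\ge1/C$ and $\|\phi\|_2\ge\sqrt{|Y|}/C$. Substituting these estimates into the first statement finishes the proof. □

## 3 FINITE SAMPLES AND ARBITRARY ESTIMATORS

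By convex duality, the maximum in eq. (3) equals the minimum of $\|a\|_1+\sqrt L\|b\|_2$ over all decompositions $\Delta=a+b$. Taking $J=\{v:|a_v|\ge|b_v|\}$ for a minimizer, we obtain a set $J\subseteq V$ with
$$\sum_{v\in J}\Delta_v+\sqrt L\Big(\sum_{v\notin J}\Delta_v^2\Big)^{1/2}\le2\,\mathrm{dist}_L(P,P'). \tag{8}$$

We first show that a reweighting like the one in Lemma 11 separates distant models.

**Lemma 14.** *Let $G$ be regular, $L\ge1$ and $0<\epsilon\le3/4$. Suppose that $P,P'\in\mathcal M_\alpha(G)$ satisfy $\mathrm{dist}_L(P,P')\ge32\epsilon/(\alpha\beta)$. Then some test on $N$ samples distinguishes $B_\epsilon(P)$ from $B_\epsilon(P')$ with error probability at most $2\exp(-N\epsilon^2e^{-L/4}/C)$.*

*Proof.* Let $h$ attain the maximum $\Lambda$ in eq. (3), and put $t:=16\epsilon/(\beta\Lambda)\le\alpha/2$. Define
$$w_v(a,p):=1+th_v\,\frac{P'(a\mid p)-P(a\mid p)}{\Delta_v\,P(a\mid p)},\qquad w:=\prod_vw_v,$$
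with $w_v=1$ when $\Delta_v=0$. Then $|w_v-1|\le th_v/\alpha\le1/2$, and $\mathbb E_P\,w=1$.

Under $P'$, the conditional mean of $w_v$ given the past is $1+z_v(p)$, where
$$z_v(p)=\frac{th_v}{\Delta_v}\sum_a\frac{(P'(a\mid p)-P(a\mid p))^2}{P(a\mid p)},$$
and $z_v=0$ if $\Delta_v=0$. We have $0\le z_v(p)\le th_v\Delta_v/\alpha^2$ for all $p$, and $z_v(p)\ge th_v\Delta_v$ for at least one $p$.

Let $R$ have the tables $P'(a\mid p)w_v(a,p)/(1+z_v(p))$. Their entries are at least $\alpha/3$, so $R(p)\ge\beta$. Therefore
$$\mathbb E_{P'}\,w=\mathbb E_R\prod_v(1+z_v)\ge1+\beta t\Lambda=1+16\epsilon.$$
Since $w>0$, its mean is at most $1+\epsilon$ throughout $B_\epsilon(P)$. Throughout $B_\epsilon(P')$, its mean is at least $(1-\epsilon)(1+16\epsilon)\ge1+3\epsilon$.

Under either $P$ or $P'$, the conditional mean of $w_v^2$ is at most $1+(2th_v\Delta_v+t^2h_v^2)/\alpha^2$. So throughout both balls,
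$$\mathbb E\,w^2\le2\exp\big((2t\Lambda+t^2L)/\alpha^2\big)\le Ce^{L/4}.$$

Divide the samples into groups of size $\lceil4Ce^{L/4}/\epsilon^2\rceil$. In each group, compare the average of $w$ with $1+2\epsilon$. By Chebyshev's inequality, each comparison is wrong with probability at most $1/4$. By Hoeffding's inequality, a majority vote has the stated error. □

*Proof of Theorem 5, part 1.* The tables have at most $Cn$ entries in total. Divide the space of entries into cubes of side $\alpha\epsilon/(8n)$, and choose one member of $\mathcal M_\alpha(G)$ from each cube that contains one. This gives at most $\exp(Cn\log(2n/\epsilon))$ candidates.

Let $P^\circ$ be the candidate in the cube of $P$. Then $\mathrm{dist}_L(P,P^\circ)\le\epsilon$ and $P\in B_{\epsilon/4}(P^\circ)$. Consequently $\tilde P\in B_{3\epsilon/2}(P^\circ)$.

Run the test of Lemma 14, with radius $3\epsilon/2$, on each pair of candidates at distance at least $48\epsilon/(\alpha\beta)$. Output a candidate that loses no test, or an arbitrary candidate if there is none.

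Each test involving $P^\circ$ errs with probability at most $2\exp(-(N\epsilon^2)^{3/4}/C)$. By the assumption on $N$ and a union bound, $P^\circ$ wins all its tests with probability at least $0.9$. In that event an undefeated candidate exists, and every such candidate is within $C\epsilon$ of $P^\circ$. □

*Proof of Theorem 6, upper bound.* Output $\psi(\hat P)$. Take $J$ as in eq. (8) for the pair $P,\hat P$. Move the tables linearly from those of $P$ to those of $\hat P$, first on $J$ and then on its complement. All entries remain at least $\alpha$. We integrate the first bound of Lemma 12 over the first stage, and the second bound over the second stage:
$$\Big|\log\frac{\psi(\hat P)}{\psi(P)}\Big|\le C\Big(1+\sqrt{|Y|/L}\Big)\,\mathrm{dist}_L(P,\hat P).$$
The claim follows from part 1 of Theorem 5. □

### 3.1 TIGHTNESS OF THE UPPER BOUNDS

We write $H^2(P,P'):=\sum_\omega(\sqrt{P(\omega)}-\sqrt{P'(\omega)})^2$. The total variation distance between the laws of $N$ samples from $P$ and from $P'$ is at most $\sqrt N\,H(P,P')$.

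*Proof of Theorem 5, part 2.* Suppose $\mathrm{dist}_L(P,P')\le\gamma\epsilon$, where $\gamma>0$ is a sufficiently small constant, and take $J$ as in eq. (8). Write $Z:=\log(P'/P)=\sum_vZ_v$, with one term for each table. Then $|Z_v|\le\Delta_v/\alpha$.

Under either $P$ or $P'$, the conditional mean of $Z_v$ given the past is, up to sign, a Kullback–Leibler divergence between two rows. Bounding it by the $\chi^2$ divergence shows that its absolute value is at most $\Delta_v^2/\alpha^2$.

Fix either law, and let $M$ be the sum over $v\notin J$ of the conditionally centered $Z_v$. Then
$$|Z-M|\le\frac{2\gamma\epsilon}{\alpha}+\frac{4\gamma^2\epsilon^2}{\alpha^2}\le\frac\epsilon8,$$
and eq. (5) applies to $M$ with $s=4\gamma\epsilon/(\alpha\sqrt L)$.

Let $\bar Z$ be $Z$ clipped to $[-\epsilon/4,\epsilon/4]$. Then $|Z-\bar Z|\le(|M|-\epsilon/8)_+$. For small enough $\gamma$, both laws therefore satisfy
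$$\mathbb E\,(Z-\bar Z)^2\le4s^2e^{-\epsilon^2/(128s^2)}\le\frac{\epsilon^2e^{-L}}{200}=\frac1{200N}.$$

Let $\tilde P$ be the normalization of $Pe^{\bar Z}$. Its ratio to $P$ lies in $[e^{-\epsilon/2},e^{\epsilon/2}]$, so $\tilde P\in B_\epsilon(P)$. Since $\bar Z$ lies between $0$ and $Z$, the mean value theorem gives
$$\sum_\omega\big(\sqrt{Pe^{\bar Z}}-\sqrt{P'}\big)^2\le\frac14\sum_\omega(P+P')(Z-\bar Z)^2\le\frac1{400N}.$$
Normalizing a vector at most doubles its distance from a unit vector. Hence $H^2(\tilde P,P')\le1/(100N)$, as required. □

*Proof of Theorem 6, lower bound.* First suppose that $G$ is regular. Take any $P\in\mathcal M_{2\alpha}(G)$, for instance the uniform distribution. The path of Lemma 13 satisfies
$$\mathrm{dist}_L(P,P_t)\le Ct\min\{|Y|,\sqrt{L|Y|}\}.$$
Choose $t=\gamma\epsilon/\min\{|Y|,\sqrt{L|Y|}\}$, with $\gamma$ a small constant. Then $P_t\in\mathcal M_\alpha(G)$, and part 2 of Theorem 5 applies to the pair $P,P_t$.

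The logarithms of the two effects differ by at least $t|Y|=\gamma\epsilon\max\{1,\sqrt{|Y|/L}\}$. An estimator with less than half this error would force the two sample laws to have total variation distance at least $0.8$. This is a contradiction.

For arbitrary $G$, the class $\mathcal M_\alpha(G)$ contains every product distribution whose marginal probabilities are at least $\alpha$. On these distributions the effect is the same as in the graph with no edges. The lower bound for that graph, which has $c=1$ and $d=0$, therefore applies. □

## 4 BEYOND REGULAR INSTANCES: TWO EXAMPLES

### 4.1 ONE LARGE C-COMPONENT

We now prove Theorem 7. Let $\mu$ be the law of $Y$ under $P$. Define $\chi(0)=1$ and $\chi(1)=-1/2$. Under $\mu$, each $\chi(Y_i)$ has mean $0$, mean absolute value $2/3$ and second moment $1/2$.

The products $\chi_A:=\prod_{i\in A}\chi(Y_i)$, for $A\subseteq[n]$, form an orthogonal basis for the functions of $Y$. Put $m_A(\tilde P):=\mathbb E_{\tilde P}[\chi_A\mid X=0]$. Call the maximal intervals contained in $A$ its *runs*. Different runs share no latent parent, so on $\mathcal M(G_n)$,
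$$m_A=\prod_{I\text{ a run of }A}m_I. \tag{9}$$
These are the usual constraints of a bidirected model [Drton and Richardson, 2008].

*Proof of part 1.* Put $\delta:=\mathbb I[X=0]\,\chi_{[n]}$. We claim that $P_t:=P\cdot(1+t\delta)$ lies in the model for $|t|<1$.

Let the latent variables $U_1,\dots,U_{n-1}$ be independent uniform signs, and set $U_0=t$ and $U_n=1$. When $X=0$, give $Y_i$ the value $a$ with probability $P(Y_i=a)(1+U_{i-1}U_i\chi(a))$. When $X=1$, use probability $P(Y_i=a)$. On expanding the product and averaging over the signs, only the empty term and the full term survive. This proves the claim.

Since $\psi(P_t)=(1+t)\psi(P)$, every $\phi\in\Phi$ satisfies $\mathbb E[\phi\delta]=1$. Split $\delta=\delta^{>}+\delta^{\le}$ according to whether $Y$ has more than $j$ ones. Then
$$\|\delta^{>}\|_\infty\le2^{-j-1},\qquad\|\delta^{\le}\|_2^2=\frac12\sum_{i\le j}\frac1{\Sigma(n,i)}\le\frac{n}{2\Sigma(n,j)}. \tag{10}$$
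The last step uses the fact that the binomial probabilities increase up to their mode $\lfloor n/3\rfloor$.

If $\kappa(f,P)\le2^{j-1}$, then eq. (2) gives $\mathbb E[\phi_f\delta^{>}]\le1/2$. Hence $\mathbb E[\phi_f\delta^{\le}]\ge1/2$, and the Cauchy–Schwarz inequality gives the result. □

*Proof of part 2.* Suppose $g$ is a function of $Y$ with $\mathbb E_\mu\,g=0$ and $\mathbb E_\mu[g\chi_I]=1$ for every nonempty interval $I$. We first show that $2\,\mathbb I[X=0]\,g\in\Phi$.

This holds for $g_0=3^n\mathbb I[Y=\mathbf 0]-1$, which comes from the expression $P(Y=\mathbf 0\mid X=0)$. The difference $g-g_0$ is a linear combination of functions $\chi_A$ in which $A$ has at least two runs. For such $A$, the difference of the two sides of eq. (9) vanishes on the model. Its centered gradient at $P$ is $2\,\mathbb I[X=0]\chi_A$, because every $m_I(P)$ is zero. Adding suitable multiples of these differences gives the required expression.

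We now construct $g$. For a nonempty interval $I$, let $\partial I$ be its set of endpoints, let $\ell=|I\setminus\partial I|$, and let $i=\min\{j,\lfloor\ell/3\rfloor\}$. Let $E_I$ be the event that $I\setminus\partial I$ contains exactly $i$ ones. Define
$$g_I:=2^{|\partial I|}\chi_{\partial I}\cdot(-2)^i\,\frac{\mathbb I[E_I]}{\mu(E_I)}.$$
Then $\mathbb E_\mu\,g_I=0$ and $\mathbb E_\mu[g_I\chi_I]=1$. Any other interval $I'$ either misses an endpoint of $I$ or contains a point outside $I$, so $\mathbb E_\mu[g_I\chi_{I'}]=0$. Thus $g=\sum_Ig_I$ satisfies the conditions above.

We have $\|g_I\|_1\le2^{j+1}$ and $\|g_I\|_2^2\le4\Sigma(\ell,i)$. We bound $\Sigma(\ell,i)$ in two cases.

- If $\ell\ge3j$, then $i=j$. In this range $\Sigma(\ell+1,j)/\Sigma(\ell,j)=3(\ell+1-j)/(\ell+1)>1$, so $\Sigma(\ell,i)\le\Sigma(n,j)$.
- Otherwise $i$ is a mode of $\mathrm{Bin}(\ell,1/3)$, so $\Sigma(\ell,i)\le(\ell+1)2^\ell\le n\,\Sigma(n,j)$.

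There are at most $n^2$ intervals. The bounds now follow from $\kappa\le\|g\|_1$, $\sigma^2=2\|g\|_2^2$ and the triangle inequality. □

*Proof of part 3.* For the lower bound, let
$$\tilde P:=P\cdot\big(1+\tfrac12(\delta^{>}-\mathbb E\,\delta^{>})\big)\in B_{2^{-j-1}}(P).$$
Then $P_{1/2}-\tilde P=\frac12P\cdot(\delta^{\le}-\mathbb E\,\delta^{\le})$. Since $P_{1/2}\ge P/2$, eq. (10) gives
$$H^2(\tilde P,P_{1/2})\le\sum_\omega\frac{(P_{1/2}-\tilde P)^2}{P_{1/2}}\le\frac{n}{4\Sigma(n,j)}.$$
With $N\le\Sigma(n,j)/(25n)$, the sample laws are within total variation distance $0.1$. But the effects at $P$ and $P_{1/2}$ differ by a factor $3/2$, so no estimator succeeds on both.

For the upper bound, let $P'\in\mathcal M(G_n)\cap B_{1/2}(P)$. Then $P'(X=0)\ge1/4$, and the law of $Y$ given $X=0$ is within a factor $3$ of $\mu$. Put $a_I=2^{|I|}m_I(P')$. Using $1+2\chi(a)=3\,\mathbb I[a=0]$ and eq. (9), we find for every interval $K$ that
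$$Z_K:=\sum_{A\subseteq K}\ \prod_{I\text{ a run of }A}a_I=3^{|K|}P'(Y_K=\mathbf 0\mid X=0)\in[1/3,3].$$

Estimate $Z_{[n]}=3^n\psi(P')$ by substituting the empirical values $a_I+e_I$, computed from $N_0$ samples with $X=0$. We have $\mathbb E\,e_I^2\le3\cdot2^{|I|}/N_0$, so $\mathbb E\sum_I|e_I|=O(\sqrt{2^n/N_0})$.

Expand the estimate in the $e_I$. The coefficient of a product of $r$ distinct errors is either zero or a product of at most $r+1$ factors $Z_K$. There is one factor for each interval left after deleting those $r$ intervals and their neighbours. The total error is therefore at most $3(\exp(3\sum_I|e_I|)-1)$. By Markov's inequality, $N_0=O(2^n)$ suffices, and hence so does $N=O(2^n)$. □

### 4.2 RARE EVENTS

*Proof of Theorem 8.* The effect equals the corresponding conditional probability, so $\kappa^*\le2$. Put $\eta=1/(12K)$, and choose $0<\rho<\eta/(16K)$.

Let $X_1,X_2$ be independent, each equal to $1$ with probability $\rho$. Let the latent variable be a pair of bits $(U_1,U_2)$. It takes the value $10$ with probability $\eta$, the value $01$ with probability $\rho$, and the other two values with equal probabilities. Set $Y_i=U_i$ when $X_i=1$, and let $Y_i$ be an independent fair bit otherwise. The observed distribution $P$ is strictly positive, and $\psi(P)=\eta$.

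In every model on this graph, $Y_1\perp X_2\mid X_1$ and $Y_2\perp X_1\mid X_2$. So the following is an **ID** expression:
$$P(Y_1=1\mid X_1=1)-P(Y_2=1\mid X_2=1)+P(Y_1=0,Y_2=1\mid X_1=X_2=1).$$
The centered gradient of a conditional probability $q=P(A\mid B)$ has $L^2$ norm $\sqrt{q(1-q)/P(B)}$. The three norms here sum to at most $2/\sqrt\rho$. Hence $(\sigma^*)^2\le4/(\eta^2\rho)$.

Now move latent mass from $00$ to $10$ at unit speed. The derivative of $\log\psi$ is $1/\eta$. The score equals $1/\eta$ on the cell $X_1=X_2=Y_1=1$, $Y_2=0$, which has probability $\rho^2\eta$. Elsewhere its absolute value is at most $3$. By eqs. (1) and (2), every **ID** expression $f$ satisfies
$$\frac1\eta\le6\,\kappa(f,P)+\frac{\rho}{\sqrt\eta}\,\sigma(f,P).$$
If $\kappa(f,P)\le K$, it follows that
$$\sigma(f,P)^2\ge\frac1{4\rho^2\eta}\ge\frac{\eta}{16\rho}\,(\sigma^*)^2>K(\sigma^*)^2.\qquad\square$$

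## 5 CONCLUSION

In general, no **ID** expression is close to optimal in both stability and variance. On regular instances, the available compromises lie on one explicit curve. For point effects on such instances, a minimum-variance expression amplifies distortion by $\Theta(\sqrt{|Y|})$, and polynomially many samples cannot improve this by more than the square root of a logarithm. Outside this class, minimizing variance can make a very well-conditioned effect highly unstable. This is a reason to report the condition number of an estimator that exploits equality constraints alongside its variance.

Several questions remain. The estimator of Theorem 5 uses the value of $\epsilon$ and searches exponentially many candidates, and we do not know whether its guarantee can be achieved in polynomial time. We have not optimized the dependence on $c$, $d$ and $\alpha$, which in our proofs is at least exponential in $c(d+1)$. Finally, Theorems 7 and 8 concern particular graphs. It would be useful to have a graphical criterion for when each kind of conflict occurs.
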